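\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FD}{\mathcal{F}_{\operatorname{DNN}}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of the Learning Guarantee\\ for Deep Reward Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Ge, Han and Shen bounded the regret of a deep ReLU reward model fitted to pairwise comparisons under a margin condition. We give a short proof of their theorem that imports no result on neural networks or empirical processes. Its statistical part is Markov's inequality for the square root of a likelihood ratio. Its approximation part replaces bit extraction by iteration of the tent map, which both stores Taylor coefficients and multiplies. The proof keeps the original width, depth, general comparison model and polynomial dependence on the dimension. It also improves the exponent of the sample size in the regret bound from $\beta/[(d+2\beta)(3-2\alpha)]$ to $2\beta/[(d+2\beta)(2-\alpha)]$.
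\end{abstract}

\section{Introduction}

In Reinforcement Learning from Human Feedback (RLHF), a reward model is fitted to human comparisons and then used to select actions \citep{christiano}. The model is usually a deep neural network (DNN). A basic question is how much reward is lost by trusting a network that has seen only $N$ comparisons.

\citet{zhu} studied this question for linear rewards, and \citet{zhan} for general function classes. \citet[Theorem 3.9]{luo} answered it for H\"older rewards and an explicit architecture, with a bound that improves as human preferences become clearer. Their proof decomposes the excess log-likelihood, bounds its fluctuations uniformly, and converts the result into a reward error by a second-order expansion. It also imports two theorems: the covering bound of \citet{shen}, and the approximation theorem of \citet{jiao}. The second rests on the discretization and bit-extraction networks of \citet{lu}, and most of the length of a complete proof lies there.

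This paper proves the theorem from first principles. The simplifications are the following.
\begin{itemize}
\item \textbf{A Direct Likelihood Argument.} Strong log-concavity at a midpoint bounds the mean of the root likelihood ratio in terms of the reward error itself. The excess risk, its decomposition and the uniform deviation bound are not needed.

\item \textbf{Approximation Without Bit Extraction.} The tent map, which is needed for multiplication in any case, has orbits that follow any prescribed sequence. One selection formula, applied twice, reads the Taylor coefficients off such orbits. The network computes no digits and needs no point-fitting theorem. Its parameters lie in $[-1,1]$, so a grid on the parameters is an adequate cover.

\item \textbf{A Sharper Bound at No Extra Cost.} A pointwise inequality turns the reward error into regret. The resulting exponent of $N$ is at least twice the original one, and the state distribution may be arbitrary.
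\end{itemize}

Section \ref{sec:model} sets up the model and reduces the regret to a squared error. Section \ref{sec:main} bounds that error and states the main theorem. Section \ref{sec:related} credits the earlier ideas that we use, and Section \ref{sec:conclusion} concludes. The complete proof occupies Appendices \ref{app:margin} and \ref{app:errors}.

\section{Comparison Model, Margin Condition and Regret}\label{sec:model}

Let $\mathcal S=[0,1]^d$ be the state space, with distribution $\rho$, and let $\A$ be a finite set of at least two actions. The true reward $r^*:\mathcal S\times\A\to\mathbb R$ and all candidate rewards $r$ take values in $[-B,B]$. Write $\pi_r(s)$ for the maximizer of $r(s,\cdot)$, with ties broken in a fixed order. The regret of $r$ is
\[
\mathcal E(r)=\int \big[r^*(s,\pi_{r^*}(s))-r^*(s,\pi_r(s))\big]\,d\rho(s).
\]

We observe independent tuples $(s^i,a_1^i,a_0^i,y^i)$, $1\le i\le N$, with $s^i\sim\rho$. Given the state and the two actions, $y^i$ has density $g(\cdot,u_i(r^*))$, where
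\[
u_i(r)=r(s^i,a^i_1)-r(s^i,a^i_0).
\]
The outcomes lie in a symmetric set $\Omega\subseteq\mathbb R$, with Lebesgue or counting measure $dy$, and $g(y,u)=g(-y,-u)$. With extrema taken over $y\in\Omega$ and $|u|\le 2B$, the constants
\[
\kappa_0=\sup|\log g|,\qquad \kappa_1=\sup|\partial_u\log g|,\qquad \kappa_2=\inf(-\partial_u^2\log g)
\]
are assumed positive and finite. The Bradley--Terry and Thurstonian models are examples. Since $\partial_u\log g$ falls by at most $2\kappa_1$ over an interval of length $4B$,
\begin{equation}\label{eq:kappa}
\kappa_2\le \kappa_1/(2B).
\end{equation}

Let $G(u)=\int_{y>0}g(y,u)\,dy$ be the winning probability. Let $\operatorname{gap}(s)$ be the difference in true reward between the best action at $s$ and the runner-up.

\begin{assumption}[Margin Condition]\label{ass:margin}
There are $\alpha\in[0,1)$ and $c_g>0$ such that
\[
\rho\{s: G(\operatorname{gap}(s))-1/2\le t\}\le c_g\,t^{\alpha/(1-\alpha)}\qquad (0<t<1/2).
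\]
\end{assumption}

\begin{assumption}[Data Coverage]\label{ass:cover}
There is $\kappa_\Lambda>0$ such that, for $\rho$-almost every $s$ and every $v\in\mathbb R^{\A}$ with $\sum_a v(a)=0$,
\[
v^\top\Lambda(s)v:=\frac1N\sum_{i=1}^N\E\big[(v(a^i_1)-v(a^i_0))^2\mid s^i=s\big]\ge\kappa_\Lambda\|v\|_2^2.
\]
\end{assumption}

Taking $\alpha=0$ and $c_g=1$ imposes no margin condition. If the pairs are chosen independently of the states, we condition on them. Then $\Lambda(s)$ is the Laplacian of comparison counts used by \citet{luo}.

Throughout, $\lesssim$ hides a factor that depends only on $\alpha,c_g,B,\kappa_1$ and the H\"older radius $c_{\mathcal H}$ below. In particular, it does not depend on $N,\delta,d,\beta,|\A|$ or $\kappa_\Lambda$.

\subsection{From Reward Error to Regret}

We measure the error of a reward by
\[
Q(r)=\frac1N\sum_{i=1}^N\E\,\Delta_i(r)^2,\qquad \Delta_i(r)=u_i(r)-u_i(r^*)\in[-4B,4B].
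\]
The expectation is taken with $r$ held fixed.

\begin{theorem}[Regret Under the Margin Condition]\label{thm:margin}
Under Assumptions \ref{ass:margin} and \ref{ass:cover}, every reward $r$ satisfies
\[
\mathcal E(r)\lesssim\min\{1,Q(r)/\kappa_\Lambda\}^{1/(2-\alpha)}.
\]
\end{theorem}

It remains to show that the fitted network has $Q$ of order $N^{-2\beta/(d+2\beta)}$, up to logarithms, when the true reward has smoothness $\beta$.

\section{Learning Guarantee for the Deep Reward Estimator}\label{sec:main}

\begin{assumption}[Smoothness]\label{ass:holder}
Each $r^*(\cdot,a)$ lies in the H\"older class $\mathcal H^\beta([0,1]^d,c_{\mathcal H})$ of Appendix \ref{app:notation}, for some $\beta>0$.
\end{assumption}

Put $k=\lfloor\beta\rfloor$, $M=N^{d/(2d+4\beta)}$ and $L=\lceil\log_2(8M)\rceil$. The architecture of \citet{luo} is
\[
W=114(k+1)^2d^{k+1},\qquad D=21(k+1)^2ML,
\]
with $D$ rounded to an integer in either direction. Let $\FD$ consist of the rewards $r$ with values in $[-B,B]$ for which each $r(\cdot,a)$ is a ReLU network with $D$ hidden layers, width at most $W$, an affine output layer and parameters in $[-1,1]$. This is the class analyzed in their Appendix D. The estimator is any
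\[
\hat r\in\operatorname*{arg\,max}_{r\in\FD}\ \sum_{i=1}^N\log g(y^i,u_i(r)).
\]
Subtracting the mean over actions changes neither the likelihood, nor $Q$, nor the policy. We therefore need not normalize rewards to sum to zero.

\subsection{Estimation and Approximation}

The first proposition has nothing to do with networks. A $1/N$-net of a class is a subset that contains, for each member of the class, a function at uniform distance at most $1/N$ from it.

\begin{proposition}[Likelihood Bound]\label{prop:mle}
Let $\hat r$ maximize the likelihood over a class of rewards that has a $1/N$-net of size at most $e^H$. For any fixed $\tilde r$ in the class, with probability at least $1-\delta$,
\[
\kappa_2Q(\hat r)\lesssim Q(\tilde r)+\frac{H+\log(2/\delta)}{N}.
\]
\end{proposition}

The second supplies $\tilde r$, one action at a time.

\begin{proposition}[Approximation Bound]\label{prop:approx}
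Let $\rho$ be any probability measure on $[0,1]^d$, and let $f\in\mathcal H^\beta([0,1]^d,c_{\mathcal H})$ satisfy $|f|\le B$. There is a ReLU network $\phi$ of width at most $W$ and depth $D$, with parameters in $[-1,1]$, such that $|\phi|\le B$ and
\[
\|\phi-f\|_{L^2(\rho)}\lesssim d^{k+1}M^{-2\beta/d}.
\]
\end{proposition}

Together with Theorem \ref{thm:margin}, they give the main result.

\begin{theorem}[Guarantee for Deep Reward Modeling]\label{thm:main}
Let Assumptions \ref{ass:margin}, \ref{ass:cover} and \ref{ass:holder} hold. For $N\ge2$ set
\[
\varepsilon_N=\sqrt{|\A|}\,(k+1)^4d^{k+1}(\log N)^2N^{-\frac{\beta}{d+2\beta}}.
\]
For $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:fast}
\mathcal E(\hat r)\lesssim\left(\frac{\varepsilon_N^2+\log(1/\delta)/N}{\kappa_2\kappa_\Lambda}\right)^{\frac1{2-\alpha}}.
\end{equation}
On the same event, with $c_5\lesssim\kappa_0^{-1/(3-2\alpha)}$,
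\begin{equation}\label{eq:source}
\mathcal E(\hat r)\le c_5\left[\left(\frac{\kappa_0\,\varepsilon_N}{\kappa_2\kappa_\Lambda}\right)^{\frac1{3-2\alpha}}
+\left(\frac{\kappa_0^2\log(1/\delta)}{\kappa_2^2\kappa_\Lambda^2N}\right)^{\frac1{2(3-2\alpha)}}\right].
\end{equation}
\end{theorem}

Inequality \eqref{eq:source} is Theorem 3.9 of \citet{luo}, and \eqref{eq:fast} strengthens it. Two points of the printed statement have to be read as in its proof: coverage must hold at almost every state, and $c_5$ must multiply both terms. Appendix \ref{app:notation} shows that the statement fails otherwise. The second point matters only when $\delta$ is exponentially small in $N$. The main text of \citet{luo} does not mention the bound on the parameters, so Appendix \ref{app:free} extends the theorem to unrestricted parameters.

\section{Related Works}\label{sec:related}

\paragraph*{Likelihood Methods for Preferences}
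Applying Markov's inequality to a root likelihood ratio is classical \citep{wong,zhang}. \citet{zhan} and \citet{li} use likelihood bounds of this type for preference data, and \citet{sun} obtain rates for neural Bradley--Terry models. For a related Plackett--Luce model, \citet{luo26} obtain the $L^2$ rate $N^{-\beta/(d+2\beta)}$, up to logarithms and a parametric term. We therefore do not claim the fast estimation rate as a new phenomenon. Our version uses the curvature $\kappa_2$ to reach $Q$ without passing through a distance between distributions.

\paragraph*{Margin Conditions}
The truncation behind Theorem \ref{thm:margin} is the comparison argument of \citet{audibert} for classifiers and of \citet{qian} for treatment rules. We add only the Laplacian inequality and, following \citet{luo}, the passage from winning probabilities to reward gaps.

\paragraph*{Approximation by Deep Networks}
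Two nested grids, with the fine information stored in a few numbers per coarse cell, appear in \citet{yar18}, \citet{yz} and \citet{kohler}. These ReLU constructions decode digits, as do those of \citet{lu} and \citet{jiao}. The sharpest result we know is that of \citet{nagler}, who obtains optimal uniform rates with bounded parameters by bit extraction and higher-order point fitting. The reward theorem permits an $L^2$ error and a logarithmic factor in the depth, and this is the room that our construction uses.

Its ingredients have precedents. Storing a sequence in a chaotic orbit is an old idea from symbolic dynamics, used for curve fitting by \citet{piantadosi}. \citet{yz} use a related device for periodic activations, and tent-map orbits store data in a recent preprint on recurrent networks \citep{recurrent}. Our multiplier is that of \citet{yar17}, and our selector resembles the cube tests of \citet{kohler}. Duplicating units to reduce weights and covering by a parameter grid are standard; for the latter see \citet{ou}. Our contribution is to assemble these devices into a short construction that fits the prescribed architecture.

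\section{Conclusion}\label{sec:conclusion}

The regret bound for deep reward modeling follows from a midpoint inequality, a union bound and one explicit network. The same argument gives a faster rate than the original proof. It concerns a maximizer of the likelihood and does not address how training finds one. We also make no claim that the regret exponent in \eqref{eq:fast} is optimal.

\newpage
\appendix
\noindent{\Large\textbf{Appendix}}

\section{Notation and Conventions}\label{app:notation}

We write $\sigma(t)=\max\{t,0\}$, applied coordinatewise to vectors, and $\one$ for a vector of ones. The class $\mathcal H^\beta([0,1]^d,c_{\mathcal H})$ consists of the $k=\lfloor\beta\rfloor$ times differentiable functions $f$ with
\[
\|\partial^\omega f\|_\infty\le c_{\mathcal H}\quad(|\omega|\le k),\qquad
|\partial^\omega f(s)-\partial^\omega f(s')|\le c_{\mathcal H}\|s-s'\|_2^{\beta-k}\quad(|\omega|=k).
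\]
The rest of this section compares our conventions with those of \citet{luo}. It is not used in the proofs.

\paragraph*{Coverage}
Their assumption concerns total comparison counts, and their proof applies the same Laplacian at every state. Assumption \ref{ass:cover} includes that case. Counts alone do not suffice when pairs depend on states. For example, let $s$ be uniform on $[0,1]$, and take three actions. Compare a uniformly random pair if $s\le1/2$, and the pair $\{1,2\}$ otherwise. Every pair has a positive share of the data, but the data cannot reveal whether action $3$ is best or worst on $[3/4,1]$.

\paragraph*{Constants}
We take the $\kappa_j$ over an interval containing all reward differences, as their proof requires. Their constants, like ours, absorb the margin parameters, the reward range, $c_{\mathcal H}$ and $\kappa_1/\kappa_0$. As in their Lemma 2.4, the margin condition is applied to the runner-up. If it is assumed only for each fixed action, a union bound replaces $c_g$ by $|\A|c_g$.

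Their display has coefficient $1$ on the confidence term, although their proof gives a constant there. A constant is necessary. Take two actions with constant rewards $\pm B$, and let $g(y,u)=(1+e^{-yu/B})^{-1}$ for $y=\pm1$, $\alpha=1/4$, $\kappa_\Lambda=1$ and $\delta=e^{-3N}$. With probability $(1+e^2)^{-N}>\delta$, every comparison favors the worse action. For large $N$, the reward $-r^*$ is then a maximizer, with regret $2B$. The first term of the bound tends to zero with $N$ and the second is $O(B^{4/5})$, so coefficient $1$ fails for large $B$.

\section{Proof of Theorem \ref{thm:margin}}\label{app:margin}

Let $\gamma(s)=r^*(s,\pi_{r^*}(s))-r^*(s,\pi_r(s))\in[0,2B]$. Let $v$ be the vector $r(s,\cdot)-r^*(s,\cdot)$ with its mean subtracted. Since $\pi_r$ maximizes $r$, we have $\gamma\le v(\pi_r)-v(\pi_{r^*})$. Thus $\gamma^2\le2\|v\|_2^2\le 2v^\top\Lambda(s)v/\kappa_\Lambda$, and
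\[
V:=\int\gamma^2d\rho\le\min\{4B^2,\,2Q(r)/\kappa_\Lambda\}.
\]

Symmetry gives $G(0)\le1/2$. As $|\partial_ug|\le\kappa_1g$, it follows that $G(u)\le1/2+\kappa_1u$ on $[0,2B]$. If $0<\gamma(s)\le t$, then $\operatorname{gap}(s)\le t$. Assumption \ref{ass:margin} therefore gives $\rho\{0<\gamma\le t\}\lesssim t^{\alpha/(1-\alpha)}$ when $\kappa_1t<1/2$, and this bound is trivial for larger $t$. On $\{\gamma>t\}$ we have $\gamma\le\gamma^2/t$. Hence
\[
\mathcal E(r)\le t\,\rho\{0<\gamma\le t\}+V/t\lesssim t^{1/(1-\alpha)}+V/t.
\]
If $V>0$, take $t=V^{(1-\alpha)/(2-\alpha)}$. If $V=0$, the regret is zero. \qed

\section{Proof of the Error Bounds}\label{app:errors}

\subsection{Proof of Proposition \ref{prop:mle}}

Put
\[
Z_i(r)=\log\frac{g(y^i,u_i(r))}{g(y^i,u_i(r^*))},\qquad Z(r)=\sum_iZ_i(r),\qquad\lambda=\frac1{1+4B\kappa_1}.
\]
Concavity of $\log g(y,u)+\kappa_2u^2/2$ gives the midpoint inequality
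\[
\sqrt{g(y,u)g(y,u')}\le g\Big(y,\frac{u+u'}2\Big)e^{-\kappa_2(u-u')^2/8}\qquad(|u|,|u'|\le2B).
\]
Integrating over $y$ shows that $\E e^{Z_i(r)/2}\le\E e^{-\kappa_2\Delta_i(r)^2/8}$. By \eqref{eq:kappa}, the number $t=\kappa_2\Delta_i^2/8$ is at most $B\kappa_1$, so $e^{-t}\le1/(1+t)\le1-\lambda t$. By independence,
\[
\E e^{Z(r)/2}\le e^{-\lambda\kappa_2NQ(r)/8}.
\]
Markov's inequality and a union bound show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:upper}
\lambda\kappa_2NQ(r)/8\le -Z(r)/2+H+\log(2/\delta)\quad\text{for all $r$ in the net.}
\end{equation}

For $\tilde r$, we have $|\lambda Z_i|\le\lambda\kappa_1|\Delta_i|\le1$ and $\E e^{\lambda Z_i}\le(\E e^{Z_i})^\lambda=1$. The inequality $e^t+e^{-t}\le2+2t^2$ on $[-1,1]$ then gives $\E e^{-\lambda Z_i}\le1+2\lambda^2\kappa_1^2\E\Delta_i^2$. By Markov's inequality again, with probability at least $1-\delta/2$,
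\begin{equation}\label{eq:lower}
-Z(\tilde r)\le2\lambda\kappa_1^2NQ(\tilde r)+\lambda^{-1}\log(2/\delta).
\end{equation}

Choose $r$ in the net within $1/N$ of $\hat r$. Then $Z(r)\ge Z(\hat r)-2\kappa_1\ge Z(\tilde r)-2\kappa_1$ and $Q(\hat r)\le Q(r)+16B/N$. Substituting these bounds and \eqref{eq:lower} into \eqref{eq:upper}, and using \eqref{eq:kappa}, proves the claim. \qed

\subsection{Proof of Proposition \ref{prop:approx}}

Enlarge $c_{\mathcal H}$ so that $c_{\mathcal H}=2^c\ge B$ for an integer $c\ge0$. If $c>2(k+1)L$, then $c_{\mathcal H}\ge M^{2\beta/d}$, and $\phi=0$ has error at most $c_{\mathcal H}^2M^{-2\beta/d}$. So assume $c\le2(k+1)L$, and set
\[
m=\lfloor M^{1/d}\rfloor,\qquad J=m^d\le M,\qquad b=6(k+1)L,\qquad\eta=2^{-b}\le(8M)^{-6(k+1)}.
\]
List $\{0,\dots,m-1\}^d$ as $n_1,\dots,n_J$. Let $T(t)=2\sigma(t)-4\sigma(t-1/2)$ be the tent map of $[0,1]$, and let $T^j$ be its $j$th iterate. We use three operations.

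\paragraph*{Storing.}
For any $t_1,\dots,t_J\in[0,1]$ there is $\theta\in[0,1]$ with
\begin{equation}\label{eq:store}
|T^{bj}(\theta)-t_j|\le\eta\qquad(1\le j\le J).
\end{equation}
Indeed, $T^b$ maps every dyadic interval of length $\eta$ onto $[0,1]$. Start at $t_J$ and take successive preimages under $T^b$ within $\eta$ of $t_{J-1},\dots,t_1$. One more preimage is $\theta$.

\paragraph*{Selecting.}
For $h\in\{m^{-1},m^{-2}\}$, the boxes $hn_j+[0,h-\eta]^d$ are at least $\eta$ apart. The $\ell^1$ distance from $x$ to box $j$ is
\[
\operatorname{dist}_j(x)=\sum_{l=1}^d\big[\sigma(hn_{jl}-x_l)+\sigma(x_l-hn_{jl}-h+\eta)\big].
\]
So, for any vectors $v_1,\dots,v_J$ with entries in $[0,1]$,
\begin{equation}\label{eq:select}
\sum_{j=1}^J\sigma\big(v_j-2^b\operatorname{dist}_j(x)\one\big)=v_i\qquad\text{when $x$ lies in box $i$.}
\end{equation}

\paragraph*{Multiplying.}
Iterating the identity $t-t^2=\frac14T(t)+\frac14(T(t)-T(t)^2)$ shows that $S(t)=t-\sum_{j=1}^b4^{-j}T^j(t)$ satisfies $t^2\le S(t)\le\min\{t,t^2+\eta\}$ on $[0,1]$. Thus, for $u,v\in[-1,1]$,
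\begin{equation}\label{eq:mult}
S(|u+v|/2)-S(|u-v|/2)\quad\text{lies in $[-1,1]$ and is within $\eta$ of $uv$.}
\end{equation}

\paragraph*{The grid.}
Write $x=(s+\tau\one)/2$ for a shift $\tau\in[0,1]$. Call $s$ \emph{good} if $x$ lies in one of the cells
\[
K_{ij}=n_i/m+n_j/m^2+[0,m^{-2}-\eta]^d\qquad(1\le i,j\le J).
\]
For fixed $s$ and uniform $\tau$, each coordinate of $x$ has density at most $2$ on $[0,1]$. The gaps on each axis have total length $m^2\eta$. By Fubini's theorem, we can fix $\tau$ so that the states that are not good have $\rho$-measure at most $2dm^2\eta\le2dM^{-4\beta/d}$.

Put $p_{ij}=\sigma(2n_i/m+2n_j/m^2-\tau\one)$. If $x\in K_{ij}$, then $0\le p_{ij}\le s$ coordinatewise, and $z=s-p_{ij}\in[0,1]^d$ satisfies $\|z\|_\infty\le2/m^2\le8M^{-2/d}$. Taylor's formula with Lagrange remainder gives
\begin{equation}\label{eq:taylor}
\Big|f(s)-\sum_{|\omega|\le k}\frac{\partial^\omega f(p_{ij})}{\omega!}z^\omega\Big|
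\le\frac{c_{\mathcal H}}{k!}\|z\|_2^{\beta-k}\|z\|_1^k
\le c_{\mathcal H}\frac{8^{k+1}}{k!}d^{k+1}M^{-2\beta/d}.
\end{equation}
The factor $8^{k+1}/k!$ is bounded by an absolute constant.

\paragraph*{The network.}
For each $i$ and each $|\omega|\le k$, use \eqref{eq:store} to store the sequence $t_j=\frac12(1+\partial^\omega f(p_{ij})/c_{\mathcal H})$ in one number $\theta_{i\omega}$. Take $t_j=0$ if no state is mapped to $K_{ij}$. On a good input with $x\in K_{ij}$, the network acts as follows.
\begin{enumerate}
\item It applies \eqref{eq:select} to $x$, with $h=m^{-1}$, to select $n_i/m$ and all the $\theta_{i\omega}$.
\item It applies \eqref{eq:select} to $x-n_i/m$, with $h=m^{-2}$, to select $n_j/m^2$ and all the $T^{bj}(\theta_{i\omega})$. Each orbit is advanced by $T^b$ from one summand to the next.
\item It forms $p_{ij}$ and $z$. For each $\omega$, it uses \eqref{eq:mult} to multiply $2T^{bj}(\theta_{i\omega})-1$ successively by the factors of $z^\omega$, padded with ones to $k$ factors. Call the result $u_\omega$.
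\item It outputs $\phi(s)$, the value of $c_{\mathcal H}\sum_\omega u_\omega/\omega!$ clipped to $[-B,B]$.
\end{enumerate}
By \eqref{eq:store} and \eqref{eq:mult}, $u_\omega$ is within $(k+2)\eta\le M^{-2\beta/d}$ of $\partial^\omega f(p_{ij})z^\omega/c_{\mathcal H}$. Also $\sum_{|\omega|\le k}1/\omega!=\sum_{l\le k}d^l/l!\le ed^k$. With \eqref{eq:taylor}, this gives $|\phi-f|\lesssim d^{k+1}M^{-2\beta/d}$ on good states. The other states contribute at most $8B^2dM^{-4\beta/d}$ to the squared $L^2(\rho)$ error. This proves the error bound.

\paragraph*{The size.}
First allow parameters in $[-4,4]$. A nonnegative number is carried by one unit, and a signed number $u$ by the two units $\sigma(\pm u)$. An application of $T$ takes one layer if $t$ is held as $(\sigma(t),\sigma(t-1/2))$.

The summands of \eqref{eq:select} are computed in turn, in $b+3$ layers each. One layer forms the $2d$ terms of the distance. The next $b$ double the distance and, in step 2, advance the orbits. One applies the outer $\sigma$, and one updates the running sum.

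A product \eqref{eq:mult} also takes $b+3$ layers. Two form $|u\pm v|/2$ and their pairs, $b$ iterate $T$ and update the nonnegative partial sums of $S$, and one subtracts. This uses six units for each $\omega$, and all $\omega$ run in parallel.

Forming $x$, $x-n_i/m$, $p_{ij}$ and $z$ takes one layer each; these layers also prepare the inputs of the next step. In step 4, put $u=\sum_\omega u_\omega/\omega!$ and $B'=B/c_{\mathcal H}\le1$. One layer clips $u$ as $\sigma(u)-\sigma(u-B')-\sigma(-u)+\sigma(-u-B')$, and $c$ layers double the result. Since $L\ge3$, the depth is at most
\[
(2J+k)(b+3)+5+c\le 2(k+1)M\cdot7(k+1)L+4(k+1)L\le18(k+1)^2ML\le D.
\]
Carrying the output forward makes it exactly $D$.

Let $\nu\le(k+1)d^k$ be the number of multi-indices. Steps 1 and 2 need at most $3d$ carried units, $2d$ distance units, $2\nu$ orbit units, and $2(d+\nu)$ units for a summand and the running sum. Step 3 needs at most $2d+6\nu$ units. So the width is at most $7(d+\nu)$.

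Finally, replace each hidden unit by four copies, and add four units equal to $1$ to each hidden layer. Every weight and bias after the first layer can then be split into four equal parts, and the first layer already has parameters in $[-1,1]$. The width becomes at most $28(d+\nu)+4\le60(k+1)d^{k+1}\le W$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:Q}
\kappa_2Q(\hat r)\lesssim X:=\min\{1,\ \varepsilon_N^2+\log(1/\delta)/N\}.
\end{equation}
By \eqref{eq:kappa}, $\kappa_2Q\le8B\kappa_1$ always holds. We may therefore assume $\varepsilon_N<1$, which implies $W\lesssim\sqrt N$.

Pad each network with zero units to width $W$. It has $p\le(D+1)W(W+1)$ parameters, and its values in layer $j$ are bounded by $(W+1)^j$. If every parameter moves by at most $\xi$ within $[-1,1]$, the largest change $e_j$ in layer $j$ satisfies $e_j\le We_{j-1}+\xi(W+1)^j$. The output thus moves by at most $\xi(D+1)(W+1)^{D+1}$. Choose $\xi$ to make this $1/N$. Divide $[-1,1]^{|\A|p}$ into cubes of side $\xi$, and keep one member of $\FD$ from each cube that contains one. This is a $1/N$-net with
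\[
H=|\A|p\log(2/\xi)\lesssim|\A|W^2D^2\log N\lesssim|\A|(k+1)^8d^{2k+2}M^2(\log N)^3\lesssim N\varepsilon_N^2.
\]
Proposition \ref{prop:approx} and $M^{-2\beta/d}=N^{-\beta/(d+2\beta)}$ give $\tilde r\in\FD$ with
\[
Q(\tilde r)\le2\sum_a\|\tilde r(\cdot,a)-r^*(\cdot,a)\|_{L^2(\rho)}^2\lesssim\varepsilon_N^2.
\]
Proposition \ref{prop:mle} now proves \eqref{eq:Q}, and Theorem \ref{thm:margin} gives \eqref{eq:fast}.

The base in Theorem \ref{thm:margin} is at most $1$, so its exponent may be lowered to $1/(3-2\alpha)$. Since $X\le\sqrt X\le\varepsilon_N+\sqrt{\log(1/\delta)/N}$, subadditivity of this power gives \eqref{eq:source}. \qed

\medskip
Using $X\le\varepsilon_N+\log(1/\delta)/N$ in the last step gives coefficient $1$ on the confidence term whenever $\log(1/\delta)$ is at most a small constant times $\kappa_0^2N$.

\section{Extension to Unrestricted Parameters}\label{app:free}

Theorem \ref{thm:main} also holds for any likelihood maximizer when the parameters range over $\mathbb R$ and the outputs remain in $[-B,B]$. This extension is the only place where we import results.
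\begin{itemize}
\item ReLU networks with $p$ parameters and $D+1$ layers have pseudodimension $O(pD\log p)$ \citep{bhlm}.
\item On any $n$ points, a class of $[-B,B]$-valued functions of pseudodimension $P$ has a uniform $\xi$-cover of size at most $(1+2Bn/\xi)^P$ \citep[Theorem 12.2]{ab}.
\end{itemize}
Assume again that $\varepsilon_N<1$, so that $\log p\lesssim\log N$. On any $2N$ states, the class then has a $1/N$-net of size at most $e^H$, where $H\lesssim|\A|W^2D^2(\log N)^2\lesssim N\varepsilon_N^2$. The proof of Proposition \ref{prop:mle} applies conditionally on all states and pairs. It gives the same bound with $Q$ replaced by $\widehat Q(r)=N^{-1}\sum_i\Delta_i(r)^2$.

To compare $Q$ with $\widehat Q$, we symmetrize with an offset, as in \citet{liang}. Put $f_i=\Delta_i(r)^2/(16B^2)\in[0,1]$. Define $f_i'$ from an independent copy of the data, and let $\epsilon_i$ be independent uniform signs. By Jensen's inequality, both $\E\sup_r e^{\frac12\sum_i(\E f_i-3f_i)}$ and $\E\sup_r e^{\frac12\sum_i(f_i-3\E f_i)}$ are at most
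\[
\E\sup_r e^{\frac12\sum_i(f_i'-3f_i)}
=\E\sup_r e^{\sum_i[\epsilon_i(f_i'-f_i)-(f_i+f_i')/2]}\le e^{H+2/B}.
\]
The equality follows by exchanging observations with their copies. For the inequality, condition on both samples. Passing to the net changes the exponent by at most $2/B$. Each net point contributes mean at most $1$, because $\cosh(f_i'-f_i)\le e^{(f_i'-f_i)^2/2}\le e^{(f_i+f_i')/2}$.

By Markov's inequality, with probability at least $1-2\delta/3$,
\[
\sup_r\max\{Q(r)-3\widehat Q(r),\ \widehat Q(r)-3Q(r)\}\lesssim\frac{H+\log(3/\delta)}N.
\]
Apply this to $\hat r$ and $\tilde r$, and use the conditional likelihood bound at level $\delta/3$. This proves \eqref{eq:Q}, and the rest of the proof is unchanged. \qed

\end{document}
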